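# The Exact Critical Rate of Mode Observations for Gain-scheduled Stabilization of a Class of Continuous-time Markov Jump Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how often the Markov state of a continuous-time Markov jump linear system must be observed if the system is to be stabilized by memoryless linear state feedback, with a bounded gain scheduled on the observations. We assume that the Markov state is irreducible, that the input matrices are pairwise distinct, and that a controllability condition holds. For positive transition rates, the last condition says exactly that full observation permits every mean square decay rate. For every observation process independent of the Markov state and every $p>0$, we prove that the optimal growth exponent of the $p$th moment is the difference of two numbers. The first is the value of a finite-dimensional convex program in which the state matrices enter only through their traces. The second depends only on the observation process, and equals the intensity for Poisson observations. This gives a necessary and sufficient condition for stabilizability. For observations induced by a Markov chain, the same threshold governs finely discretized systems whose gains are bounded independently of the step size.

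## I. Introduction

A Markov jump linear system switches among finitely many linear dynamics according to a Markov chain, called its Markov state or mode. When the controller knows the mode at all times, mean square stabilizability is characterized by linear matrix inequalities [1]. Much less is known when the mode is measured only occasionally.

Cetinkaya and Hayakawa [2] give sufficient conditions for almost sure stabilization when the measurements form a renewal process. In [3] they let the gain vary between periodic measurements. Ogura and Cetinkaya [4] generate the measurement times by a second Markov chain, and schedule the gain on the last observed mode and on a cyclic clock. They obtain sufficient linear matrix inequalities through the cluster observations of [5], and this approach is developed further in [6]. These works are in discrete time. In continuous time, Ogura and Preciado [7] give an exact stability test for *given* constant gains under periodic observations. None of these results determines how much observation is necessary, in the way that the critical arrival rate of [8] does for filtering with lost measurements.

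In this paper we answer that question for the continuous-time version of the problem in [4]. Consider $\dot x=A_rx+B_ru$, where $r$ has an irreducible generator $\Pi$, and feedback $u=K(t)x$ whose bounded gain may depend on the whole record of observations. Assume that the $B_i$ are pairwise distinct and that the controllability condition (A2) below holds. We prove that, for observation times independent of $r$, the infimum of the growth exponents of the $p$th moment is $\nu_p-\nu$, where

$$
\nu_p=\inf_{L\in\mathbb R^{m\times n}}\ \alpha\Big(\Pi+\frac pn\operatorname{diag}_i\operatorname{tr}(A_i+B_iL)\Big). \tag{1}
$$

Here $\alpha$ is the spectral abscissa, and $\nu$ is a rate attached to the observation process. Gains of the form proposed in [4] approach the infimum. Under these assumptions it follows that periodic observations of any period permit every decay rate, and that the critical rate $\nu_p$ does not increase when the switching is sped up.

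The lower bound comes from the evolution of volume and needs neither distinctness nor (A2). Our main task is to show that volume is the only obstruction. We construct oscillating gains that, without knowing the mode, distribute the change of volume almost evenly over all directions, in one norm common to all modes.

Several ingredients are classical. Trace criteria appear, for a single linear system, in vibrational control [9] and in stabilization by noise [10]. Fast oscillations are known to generate Lie brackets [11], and brackets are used to separate the members of an ensemble in [12], [13]. We also use backstepping [14] and an averaging inequality of the type proved in [15].

The threshold concerns the controller structure of [2]–[4], in which the gain does not depend on $x$. It does not apply to controllers that infer the mode from past states. Those are characterized, under distinguishability assumptions, in [16] and [17], and in the continuous-time setting of [17] they need no mode measurements. Our gains are in general large and rapidly varying, and we do not estimate their size.

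Section II introduces the system and the assumptions, and Section III states the problem. Section IV reduces the system to a scalar one. Section V derives the critical rate and its discrete-time consequence.

### A. Mathematical Preliminaries

We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ stands for the Euclidean norm and its induced norm. For a positive definite matrix $P>0$, the symbol $\|\cdot\|_P$ stands for $(x^\top Px)^{1/2}$ and its induced norm. The spectral radius is $\rho(\cdot)$. Probability, expectation, and indicators are written $\mathcal P$, $E$, and $\mathbb 1(\cdot)$, and $\mathbf 1$ is the vector of ones. Piecewise constant functions have finitely many pieces on bounded intervals.

If $G$ has nonnegative off-diagonal entries and $v$ is a positive vector, the Collatz–Wielandt inequality states that

$$
\alpha(G)\le\max_i\,(v^\top G)_i/v_i. \tag{2}
$$

## II. Markov Jump Linear Systems and Arbitrary Decay Rates

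This section states our assumptions and explains the meaning of the controllability condition.

Let $r$ be an irreducible right-continuous Markov chain on $[N]$ with generator $\Pi=[\pi_{ij}]$. For $A_i\in\mathbb R^{n\times n}$ and $B_i\in\mathbb R^{n\times m}$, consider

$$
\Sigma:\quad \dot x(t)=A_{r(t)}x(t)+B_{r(t)}u(t),\qquad x(0)=x_0,\quad r(0)=r_0 .
$$

Let $J(t)$ be the number of jumps of $r$ in $(0,t]$, and put $\bar\pi=\max_i|\pi_{ii}|$. Comparison with a Poisson process gives

$$
E[e^{cJ(t)}]\le \exp\big(\bar\pi(e^c-1)t\big),\qquad c\ge0. \tag{3}
$$

Define the subspaces

$$
\mathcal R_0=\{0\},\qquad \mathcal R_{k+1}=\bigcap_{i=1}^N\big(\mathcal R_k+A_i\mathcal R_k+\operatorname{Im}B_i\big).
$$

They increase with $k$ and are constant for $k\ge n$. Recursions of a similar kind are used for discrete-time switched systems in [18]. We shall use two assumptions.

- **(A1)** The matrices $B_1,\dots,B_N$ are pairwise distinct.
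- **(A2)** $\mathcal R_n=\mathbb R^n$.

For $N=1$, (A2) is Kalman's rank condition. It holds whenever $A_i=A+BF_i$ and $B_i=BD_i$, with $(A,B)$ controllable and each $D_i$ invertible. It also holds for fully actuated mechanical systems with jumping coefficients. Notice that (A2) implies $\mathcal R_1\ne\{0\}$, so that every $B_i$ is nonzero.

The next lemma shows that mode-dependent feedback can turn each mode into a rotation combined with a prescribed dilation, in nearly the same norm for all modes.

**Lemma 2.1.** Assume (A2). Let $\mathcal C\subset\mathbb R$ be finite and let $\eta>0$. There exist $P>0$ and, for all $i\in[N]$ and $c\in\mathcal C$, matrices $P_{i,c}$ and $F_{i,c}=A_i+B_iK_{i,c}$ such that

$$
e^{-\eta}P\le P_{i,c}\le e^{\eta}P,\qquad F_{i,c}^\top P_{i,c}+P_{i,c}F_{i,c}=2cP_{i,c}. \tag{4}
$$

Consequently,

$$
\operatorname{tr}F_{i,c}=nc,\qquad \|e^{tF_{i,c}}\|_P\le e^{\eta+ct}\quad(t\ge0). \tag{5}
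$$

*Proof.* We use induction on $n$, with $m$ arbitrary. If $\mathcal R_1=\mathbb R^n$, as is the case when $n=1$, then every $B_i$ is surjective. We can then take $F_{i,c}=cI$ and $P_{i,c}=P=I$.

Otherwise choose coordinates $x=(y,z)$ in which $\mathcal R_1=\{y=0\}$. In mode $i$ we have

$$
\dot y=A_i'y+D_iz+E_iu
$$

for some matrices $A_i'$, $D_i$, $E_i$. Let $\mathcal R_k'$ be the subspaces associated with the pairs $(A_i',[D_i\ E_i])$. Induction on $k$ gives $\mathcal R_{k+1}=\{(y,z):y\in\mathcal R_k'\}$, so these pairs satisfy (A2). Apply the induction hypothesis to them with $\eta/2$. We obtain $P'$, $P'_{i,c}$, and $F'_{i,c}=A_i'+D_iH_{i,c}+E_iL_{i,c}$.

Since $\mathcal R_1\subset\operatorname{Im}B_i$, there is a matrix $G_i$ such that $B_iG_iv=(0,v)$ for all $v$. Put $u=L_{i,c}y+G_iv$ and $\zeta=z-H_{i,c}y$. The input $v$ is added to $\dot\zeta$ and does not affect $\dot y$. Hence, for any $\varepsilon>0$, we can choose $v$ linear in $x$ so that

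$$
\dot y=F'_{i,c}y+D_i\zeta,\qquad \dot\zeta=c\zeta-\varepsilon^{-2}D_i^\top P'_{i,c}y .
$$

Define $P_{i,c}$ by $x^\top P_{i,c}x=y^\top P'_{i,c}y+\varepsilon^2\|\zeta\|^2$. The cross terms in the derivative of this form cancel, which gives the equation in (4).

In the coordinates $(y,\varepsilon z)$, the matrix of this form tends to $\operatorname{diag}(P'_{i,c},I)$ as $\varepsilon\to0$. There are finitely many pairs $(i,c)$. Thus the inequalities in (4) hold with $P=\operatorname{diag}(P',\varepsilon^2I)$ for small $\varepsilon$.

Finally, multiplying the equation in (4) by $P_{i,c}^{-1}$ and taking traces gives the first part of (5). The second part follows because $e^{tF_{i,c}}$ multiplies $\|\cdot\|_{P_{i,c}}$ by exactly $e^{ct}$. ∎

**Proposition 2.2.**

1. If (A2) holds, then for every $\omega>0$ some feedback $u=K_{r(t)}x$ gives $E\|x(t)\|^2\le Ce^{-\omega t}\|x_0\|^2$ with a constant $C$.
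2. Suppose that (A2) fails and $\pi_{ij}>0$ for all $i\ne j$. Then there are $\omega$, $r_0$, and $x_0\ne0$ such that $E\|x(t)\|^2\ge e^{-\omega t}\|x_0\|^2$ under every feedback $u=K(t)x$ whose gain is bounded and depends causally on $r$.

*Proof.* For the first claim, use Lemma 2.1 with $\mathcal C=\{c\}$ and $\eta=1$. It gives $\|x(t)\|_P\le e^{J(t)+1+ct}\|x_0\|_P$. By (3), it suffices to take $c$ sufficiently negative.

For the second claim, let $W$ and $W_i$ be the orthogonal projections whose kernels are $\mathcal R_n$ and $\mathcal R_n+A_i\mathcal R_n+\operatorname{Im}B_i$, respectively. Then $W_iB_i=0$ and $W_iA_i=W_iA_iW$. The kernels of the $W_i$ intersect in $\mathcal R_n$, so $\sum_j\|W_jx\|^2\ge c\|Wx\|^2$ for some $c>0$.

Let $b>0$ be a lower bound on the off-diagonal entries of $\Pi$. Whatever the input, the drift of $V(x,i)=\|W_ix\|^2$ is

$$
\begin{aligned}
&2(W_ix)^\top A_iWx+\sum_j\pi_{ij}\|W_jx\|^2\\
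&\qquad\ge-2\|A_i\|\|W_ix\|\|Wx\|+bc\|Wx\|^2-(b+\bar\pi)\|W_ix\|^2\ \ge\ -\omega V(x,i),
\end{aligned}
$$

where $\omega=b+\bar\pi+\max_i\|A_i\|^2/(bc)$. Dynkin's formula gives $E[V(x(t),r(t))]\ge e^{-\omega t}V(x_0,r_0)$. Since (A2) fails, some $W_{r_0}$ is nonzero. Take $x_0\neq 0$ in its range. ∎

## III. Random Observation Processes and Their Rates

In this section we describe the observations and the controllers, and then state the problem.

**Definition 3.1.** An *observation process* is a random set $\mathcal O\subset[0,\infty)$ that is independent of $r$ and has finitely many points in each bounded interval.

The controller learns $r(t)$ at each $t\in\mathcal O$. Fix $h>0$. We call the first point of $\mathcal O$ *accepted*, and we accept a later point if it comes at least $h$ after the previously accepted one. Let $Z(t)$ be the number of accepted points in $[0,t]$. These points cut $[0,t]$ into $Z(t)+1$ intervals, which we call *stretches*. The first and last stretches may have length zero.

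**Definition 3.2.** For a nonempty family $\mathcal T$ of observation processes and $0<\epsilon\le1$, let

$$
g(\epsilon)=\limsup_{t\to\infty}\frac1t\log\sup_{\mathcal O\in\mathcal T}E[\epsilon^{Z(t)}].
$$

The *observation rate* of $\mathcal T$ is $\nu(\mathcal T)=-\lim_{\epsilon\to0}g(\epsilon)\in[0,\infty]$.

The limit exists because $g$ is nondecreasing. Changing $h$ changes $Z$ by at most a constant factor, so $\nu(\mathcal T)$ does not depend on $h$.

### A. Examples and Problem Statement

**Example 3.3 (Observations induced by a Markov chain [4]).** Let $s$ be a discrete-time Markov chain on $[M]$, independent of $r$, with transition matrix $Q$. Let $\Lambda\subset[M]$. Denote by $\mathcal T_{s,\Lambda}$ the family of processes $\{kh:s(k)\in\Lambda\}$ obtained as $s(0)$ ranges over $[M]$. All observations are accepted.

Let $D_\epsilon$ be the diagonal matrix with entries $\epsilon$ on $\Lambda$ and $1$ elsewhere. Then $E[\epsilon^{Z(kh)}]=(D_\epsilon(QD_\epsilon)^k\mathbf 1)_{s(0)}$, so $g(\epsilon)=h^{-1}\log\rho(QD_\epsilon)$. Therefore

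$$
\nu(\mathcal T_{s,\Lambda})=-h^{-1}\log\rho(Q_0),
$$

where $Q_0$ is the principal submatrix of $Q$ indexed by $[M]\setminus\Lambda$, and $\rho(Q_0)=0$ if this set is empty. Periodic observations have $\nu=\infty$. Periodic attempts that fail independently with probability $f$ have $\nu=-h^{-1}\log f$.

**Example 3.4 (Poisson observations).** Let $\mathcal O$ be a Poisson process of intensity $\nu$. The number $Z(t)$ is at least half the number of intervals $[kh,(k+1)h)\subset[0,t]$ that meet $\mathcal O$. Hence

$$
e^{-\nu t}\le E[\epsilon^{Z(t)}]\le(e^{-\nu h}+\sqrt\epsilon)^{\lfloor t/h\rfloor},
$$

and the observation rate equals $\nu$.

We consider feedback $u(t)=K(t)x(t)$. The gain is *admissible* if it is a bounded measurable function of $t$, of $\mathcal O$, and of the values of $r$ on $\mathcal O\cap[0,t]$. It may thus use all past observations, and even the future observation times.

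The controllers that we construct are much simpler. Let $\tau(t)$ be the last accepted point in $[0,t]$ and put $\sigma(t)=r(\tau(t))$. Before the first observation, give them arbitrary values $\tau_0\le0$ and $\sigma_0\in[N]$. A *schedule* consists of piecewise constant functions $K_1(\cdot),\dots,K_N(\cdot)$ with a common period $T$. It defines the admissible feedback

$$
u(t)=K_{\sigma(t)}\big(t-\tau(t)\big)\,x(t). \tag{6}
$$

This is the continuous-time form of the controller in [4].

Let $\Phi(t)$ be the closed-loop transition matrix from time $0$. For $p>0$ define

$$
\lambda_p(K,\mathcal T)=\limsup_{t\to\infty}\frac1t\log\sup E\|\Phi(t)\|^p .
$$

The supremum is over $r_0$ and $\mathcal O\in\mathcal T$, and for a schedule also over $\sigma_0$ and $\tau_0$. We say that $K$ *stabilizes* $(\Sigma,\mathcal T)$ *in the $p$th mean* if $\lambda_p(K,\mathcal T)<0$.

**Problem 3.5.** Find the infimum of $\lambda_p(K,\mathcal T)$ over admissible gains. In particular, decide whether $(\Sigma,\mathcal T)$ can be stabilized.

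## IV. Reduction to a Scalar System

For $L\in\mathbb R^{m\times n}$ put

$$
a_i(L)=\tfrac1n\operatorname{tr}(A_i+B_iL).
$$

By Liouville's formula, every gain satisfies

$$
\|\Phi(t)\|\ge w(t):=(\det\Phi(t))^{1/n}=\exp\int_0^ta_{r(t')}(K(t'))\,dt'. \tag{7}
$$

The purpose of this section is to make the norm grow almost as slowly as this scalar quantity. The gains of Lemma 2.1 would do so, but they depend on the mode. We show that one oscillating gain can imitate all of them at once.

We identify $N$-tuples of $n\times n$ matrices with block diagonal matrices. Let $A=(A_i)_i$ and $\mathfrak b=\{(B_iL)_i:L\in\mathbb R^{m\times n}\}$. Let $\mathfrak g$ be the Lie algebra generated by $\mathfrak b$.

**Lemma 4.1.** Assume (A1). Suppose that $K_1,\dots,K_N$ and $L$ satisfy $\operatorname{tr}B_iK_i=\operatorname{tr}B_iL$ for all $i$. Then $(B_iK_i)_i\in\mathfrak g$.

*Proof.* Let $\mathfrak g_j$ be the space of matrices $X$ such that the tuple with $X$ in position $j$ and zeros elsewhere belongs to $\mathfrak g$. After subtracting $(B_iL)_i$, it suffices to show that $\mathfrak g_j$ contains every traceless matrix whose range lies in $\operatorname{Im}B_j$.

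Take $\xi\in\mathbb R^m$ such that the vectors $b_i=B_i\xi$ are pairwise distinct. By (A1), such $\xi$ are dense. For a map $f:\mathbb R^n\to\mathbb R^n$, write $X_f=(b_if(b_i)^\top)_i$. Constant maps $k,l\in\mathbb R^n$ give elements $X_k,X_l$ of $\mathfrak b$, and

$$
[X_k,X_l]=X_f,\qquad f(b)=(k^\top b)\,l-(l^\top b)\,k .
$$

This $f$ satisfies $f(b)^\top b=0$ for all $b$. For any map $\tilde f$ with that property, we have $[X_{k'},X_{\tilde f}]=X_{\hat f}$ with $\hat f(b)=(k'^\top b)\tilde f(b)$, and $\hat f$ has the property again. Iterating, we find that $X_{\varphi f}\in\mathfrak g$ for every scalar polynomial $\varphi$.

Choose $\varphi$ equal to $1$ at $b_j$ and to $0$ at the other $b_i$. If $b_j\ne0$ and $v\perp b_j$, then the choice $k=b_j/\|b_j\|^2$, $l=v$ gives $f(b_j)=v$. Hence $b_jv^\top\in\mathfrak g_j$. Since the permitted $\xi$ are dense and $\mathfrak g_j$ is closed, we conclude that $bv^\top\in\mathfrak g_j$ for all $b\in\operatorname{Im}B_j$ and all $v\perp b$.

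Let $e_1,\dots,e_n$ be an orthonormal basis whose first $d$ vectors span $\operatorname{Im}B_j$. Then $\mathfrak g_j$ contains $e_ke_l^\top$ for $k\le d$ and $l\ne k$. It also contains $(e_k+e_l)(e_k-e_l)^\top$ for $k,l\le d$. These matrices span the required space. ∎

Call a tuple $F$ *realizable* if, for all $H,\eta>0$, there is a deterministic piecewise constant gain $K(\cdot)$ on $[0,H]$ such that the solutions of

$$
\dot\Psi_i=(A_i+B_iK(t))\Psi_i,\qquad\Psi_i(0)=I,
$$

satisfy $\|\Psi_i(t)-e^{tF_i}\|\le\eta$ for all $i$ and all $t\in[0,H]$. We need closeness at all intermediate times because $r$ can jump at any moment. The next lemma is a form of the approximation principle of [11], and we include a proof.

**Lemma 4.2.** Every element of $A+\mathfrak g$ is realizable.

*Proof.* Let $\mathcal E$ be the set of realizable tuples. It contains $A+\mathfrak b$.

We first give a criterion for membership in $\mathcal E$. Suppose that, for each small $\varepsilon$, some piecewise constant $\mathcal E$-valued function on $[0,\varepsilon]$ has a transition matrix $U_\varepsilon$ with

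$$
U_\varepsilon(\varepsilon)=I+\varepsilon F+o(\varepsilon),\qquad\sup_{t\le\varepsilon}\|U_\varepsilon(t)-I\|\to0 .
$$

Then $F\in\mathcal E$. Indeed, periodic repetition gives the transition matrix $U_\varepsilon(t-k\varepsilon)U_\varepsilon(\varepsilon)^k$ with $k=\lfloor t/\varepsilon\rfloor$, which tends to $e^{tF}$ uniformly on $[0,H]$. For fixed $\varepsilon$ there are finitely many pieces, and each can be realized with any accuracy.

Now consider the linear space $\mathcal L=\{X:\mathcal E+\mathbb RX\subset\mathcal E\}$, and let $F\in\mathcal E$. For $X\in\mathfrak b$, use $A+X/\sqrt\varepsilon$ for time $\varepsilon^{3/2}$, and use $F$ on the rest of $[0,\varepsilon]$. The criterion gives $F+X\in\mathcal E$. Hence $\mathfrak b\subset\mathcal L$.

For $X,Y\in\mathcal L$, use in succession

$$
F-4Y/\sqrt\varepsilon,\quad F-4X/\sqrt\varepsilon,\quad F+4Y/\sqrt\varepsilon,\quad F+4X/\sqrt\varepsilon,
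$$

each for time $\varepsilon/4$. Then $U_\varepsilon(t)=I+O(\sqrt\varepsilon)$ and $U_\varepsilon(\varepsilon)=I+\varepsilon(F+[X,Y])+O(\varepsilon^{3/2})$. Thus $F+[X,Y]\in\mathcal E$. Since $X$ can be replaced by any multiple, $[X,Y]\in\mathcal L$. Therefore $\mathfrak g\subset\mathcal L$, and the lemma follows from $A\in\mathcal E$. ∎

We can now prove the main result of this section.

**Theorem 4.3.** Assume (A1) and (A2). Let $\mathcal K\subset\mathbb R^{m\times n}$ be finite and let $\eta>0$. There exist $P>0$ and, for each $L\in\mathcal K$, a periodic piecewise constant gain $\hat L(\cdot)$ with the following property. For every $i\in[N]$ and all $t\ge t'$, the transition matrix $\Psi_{i,L}(t,t')$ of $A_i+B_i\hat L(\cdot)$ satisfies

$$
\|\Psi_{i,L}(t,t')\|_P\le\exp\big(\eta+(a_i(L)+\eta)(t-t')\big). \tag{8}
$$

*Proof.* Apply Lemma 2.1 with $\eta/4$ and $\mathcal C=\{a_i(L):i\in[N],\,L\in\mathcal K\}$. Fix $L\in\mathcal K$ and put $F_i=F_{i,a_i(L)}$. By (5), $\operatorname{tr}F_i=\operatorname{tr}(A_i+B_iL)$ for every $i$. Lemmas 4.1 and 4.2 therefore show that $(F_i)_i$ is realizable.

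As the accuracy of its realization on $[0,1]$ improves, $\Psi_i(t)\Psi_i(t')^{-1}$ tends to $e^{(t-t')F_i}$ uniformly. By (5), we can thus choose $\hat L$ on $[0,1)$ so that

$$
\|\Psi_{i,L}(t,t')\|_P\le\exp\big(\eta/2+a_i(L)(t-t')\big),\qquad0\le t'\le t\le1 .
$$

Extend $\hat L$ with period $1$. The integers cut any interval $[t',t]$ into at most $t-t'+2$ parts. Multiplying the bounds for these parts gives (8). ∎

## V. The Critical Observation Rate

In this section we solve Problem 3.5 under (A1) and (A2). Recall from (1) that

$$
\nu_p=\inf_L\alpha\big(\Pi+p\operatorname{diag}_ia_i(L)\big)\in[-\infty,\infty).
$$

We prove matching lower and upper bounds for each fixed set of observation times. The lower bound rests on the following lemma, which is a finite-state version of the comparison with time averages in [15].

**Lemma 5.1.** Let $K(\cdot)$ be deterministic and integrable on $[0,\ell]$, where $\ell>0$. If $\mathcal P(r(0)=i)\ge\varrho>0$ for all $i$, then $E[w(\ell)^p]\ge\varrho\, e^{\nu_p\ell}$.

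*Proof.* The functions $y_i(t)=E[w(t)^p\mathbb 1(r(t)=i)]$ are positive and satisfy

$$
\frac{\dot y_i}{y_i}=p\,a_i(K(t))+\pi_{ii}+\sum_{j\ne i}\pi_{ji}\frac{y_j}{y_i}.
$$

Let $L$ be the average of $K$ over $[0,\ell]$, and let $\log v_i$ be the average of $\log y_i$. Since $a_i$ is affine, averaging the equation and using Jensen's inequality gives

$$
\frac1\ell\log\frac{y_i(\ell)}{y_i(0)}\ge p\,a_i(L)+\sum_j\pi_{ji}\frac{v_j}{v_i}.
$$

By (2), the right side is at least $\nu_p$ for some $i$. For this $i$ we have $y_i(\ell)\ge\varrho e^{\nu_p\ell}$. ∎

**Proposition 5.2.** Let $p>0$ and suppose that $\nu_p>-\infty$. For each $\kappa>0$ there is $\theta\in(0,1]$ such that

$$
E\|\Phi(t)\|^p\ge E[w(t)^p]\ge\theta^{Z(t)+1}e^{\nu_pt} \tag{9}
$$

for all $t$ and $r_0$, every deterministic $\mathcal O$, and every admissible gain of norm at most $\kappa$. Neither (A1) nor (A2) is needed.

*Proof.* Let $c$ be a bound on $p|a_i(L)|$ for $\|L\|\le\kappa$. Let $\varrho$ be the least entry of $e^{h\Pi}$, which is positive by irreducibility. Put $\theta=\varrho\, e^{-2h(c+|\nu_p|)}$.

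Consider a stretch $[t',t'+\ell]$. We claim that

$$
E\big[(w(t'+\ell)/w(t'))^p\ \big|\ r(t''),\ t''\le t'\big]\ge\theta e^{\nu_p\ell}. \tag{10}
$$

If $\ell\le2h$, then the random variable in (10) is at least $e^{-2hc}$, and the claim follows.

Suppose that $\ell>2h$. The first $2h$ units of time contribute a factor of at least $e^{-2hc}$. No observation occurs in $[t'+h,t'+\ell)$, because the first such observation would have been accepted. Hence, given the path of $r$ up to $t'+h$, the gain on $[t'+2h,t'+\ell)$ is deterministic. Moreover, $r(t'+2h)$ takes each value with conditional probability at least $\varrho$. Lemma 5.1 bounds the conditional expectation from below by $e^{-2hc}\varrho\, e^{\nu_p(\ell-2h)}$, which proves (10).

Applying (10) to the $Z(t)+1$ stretches in turn, and using (7), gives (9). ∎

Thus each accepted observation gains at most a constant factor. The next proposition shows that this factor can be made as small as we wish, by a schedule that does not depend on the observation process.

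**Proposition 5.3.** Assume (A1) and (A2). Let $p>0$, $\lambda>\nu_p$, and $0<\epsilon<1$. There exist a constant $C$ and a schedule, whose period is a multiple of $h$, such that

$$
E\|\Phi(t)\|^p\le C\,\epsilon^{Z(t)}e^{\lambda t} \tag{11}
$$

for all $t$, $r_0$, $\sigma_0$, $\tau_0$ and every deterministic $\mathcal O$.

*Proof.* We first choose the parameters. Take $L_0$ with $\alpha(\Pi+p\operatorname{diag}_ia_i(L_0))<\lambda$. For $\eta>0$, let $G$ have diagonal entries $\pi_{ii}+p\,a_i(L_0)$ and off-diagonal entries $e^{p\eta}\pi_{ij}$. Fix $\eta$ so small that there is $\lambda_1$ with

$$
\alpha(G)<\lambda_1<\lambda_2:=\lambda-p\eta(1+5/h).
$$

Put $Y(\ell)=\exp\big(p\eta J(\ell)+p\int_0^\ell a_{r(t)}(L_0)\,dt\big)$, and write $E_i$ for expectation when $r(0)=i$. The Feynman–Kac formula gives $C_0\ge1$ such that

$$
E_i[Y(\ell)]=(e^{\ell G}\mathbf 1)_i\le C_0e^{\lambda_1\ell}. \tag{12}
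$$

Let $\beta_{i\gamma}=\operatorname{tr}(B_iB_\gamma^\top)/\operatorname{tr}(B_\gamma B_\gamma^\top)$ and $\beta=\max_{i,\gamma}|\beta_{i\gamma}|$. Note that $\beta_{\gamma\gamma}=1$. Choose $R>0$ with $C_0e^{-pR}\le\epsilon/2$.

The quantity $E_i[Y(\delta)\mathbb 1(J(\delta)>0)]=(e^{\delta G}\mathbf 1)_i-e^{\delta G_{ii}}$ tends to zero with $\delta$. We can therefore choose $\delta\in(0,h)$ such that

$$
C_0\,e^{p\beta R-\lambda_1\delta}\max_iE_i[Y(\delta)\mathbb 1(J(\delta)>0)]\le\epsilon/2. \tag{13}
$$

Finally, choose a positive multiple $T$ of $h$ with $p\beta R/T\le\lambda_2-\lambda_1$.

We next define the schedule. For $\gamma\in[N]$ let

$$
L_\gamma=L_0-\frac{nR}{\delta}\,\frac{B_\gamma^\top}{\operatorname{tr}(B_\gamma B_\gamma^\top)},\qquad\text{so that}\qquad a_i(L_\gamma)=a_i(L_0)-\frac R\delta\,\beta_{i\gamma}.
$$

Apply Theorem 4.3 to $\mathcal K=\{L_0,\dots,L_N\}$ and $\eta$. Let $K_\gamma$ equal $\hat L_\gamma$ on $[0,\delta)$ and $\hat L_0$ on $[\delta,T)$, and extend it with period $T$. We say that a *pulse* is in progress when $t-\tau(t)$ lies in $[0,\delta)$ modulo $T$. Put $L(t)=L_{\sigma(t)}$ during pulses and $L(t)=L_0$ otherwise.

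Cut $[0,t]$ at the accepted observations, the endpoints of pulses, and the jumps of $r$. There are at most $t/h+2$ stretches, and pulses divide a stretch of length $\ell$ into at most $2\ell/T+3$ parts. Thus there are at most $J(t)+5t/h+6$ parts in all. Applying (8) to each part, we obtain

$$
\|\Phi(t)\|^p\le C_1e^{(\lambda-\lambda_2)t}\,\Xi,\qquad \Xi=\exp\Big(p\eta J(t)+p\int_0^ta_{r(t')}(L(t'))\,dt'\Big), \tag{14}
$$

where $C_1$ depends only on $P$, $p$, and $\eta$.

It remains to estimate $E[\Xi]$. Write $\Xi$ as a product with one factor for each stretch. In any stretch of length $\ell$, pulses occupy a total time of at most $(\ell/T+1)\delta$. By (12), the expectation of its factor, given the past, is at most $C_2e^{\lambda_2\ell}$, where $C_2=C_0e^{p\beta R}$.

For a stretch between two accepted observations we have a better bound. Such a stretch has length $\ell\ge h>\delta$, and it begins with a pulse designed for its actual initial mode $\gamma$. This pulse contributes $e^{-pR}$ if $r$ does not jump during it, and at most $e^{p\beta R}$ otherwise. There are at most $\ell/T$ later pulses. Measuring time from the start of the stretch, its factor is therefore at most

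$$
e^{p\beta R\ell/T}\,Y(\ell)\big(e^{-pR}+e^{p\beta R}\mathbb 1(J(\delta)>0)\big).
$$

By (12), (13), and the Markov property at time $\delta$, this has expectation at most $\epsilon e^{\lambda_2\ell}$.

When $Z(t)\ge1$, there are $Z(t)-1$ stretches of this kind and two others. The Markov property gives $E[\Xi]\le C_2^2\epsilon^{Z(t)-1}e^{\lambda_2t}$. This bound also holds when $Z(t)=0$. Together with (14), it proves (11). ∎

The two propositions yield our main theorem.

**Theorem 5.4.** Assume (A1) and (A2). For every $p>0$ and every family $\mathcal T$ of observation processes,

$$
\inf_K\lambda_p(K,\mathcal T)=\nu_p-\nu(\mathcal T), \tag{15}
$$

whether the infimum is taken over all admissible gains or only over schedules (6). In particular, $(\Sigma,\mathcal T)$ can be stabilized in the $p$th mean if and only if $\nu(\mathcal T)>\nu_p$. For the family $\mathcal T_{s,\Lambda}$, this condition reads

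$$
\rho(Q_0)\,e^{h\nu_p}<1. \tag{16}
$$

Without (A1) and (A2), the left side of (15) is still at least the right side.

*Proof.* Since $\mathcal O$ is independent of $r$, we may condition on it and average (9) and (11). If $\nu_p>-\infty$, Proposition 5.2 gives

$$
\lambda_p(K,\mathcal T)\ge\nu_p+g(\theta)\ge\nu_p-\nu(\mathcal T)
$$

for every admissible gain. If $\nu_p=-\infty$, the lower bound is trivial. Proposition 5.3 gives schedules with $\lambda_p(K,\mathcal T)\le\lambda+g(\epsilon)$. Letting $\lambda\downarrow\nu_p$ and $\epsilon\downarrow0$ proves (15). Condition (16) follows from Example 3.3. ∎

**Remark 5.5.** When all transition rates are positive, (A2) cannot be weakened. If it fails, then Proposition 2.2 shows that (15) is false for $p=2$ and periodic observations, where the right side is $-\infty$. We do not know whether (A1) can be dropped.

**Remark 5.6.** The Donsker–Varadhan formula [19] states that

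$$
\alpha(\Pi+\operatorname{diag}c)=\max_\mu\Big\{\sum_i\mu_ic_i-I(\mu)\Big\},\qquad I(\mu)=\sup_{v>0}\Big(-\sum_i\mu_i\frac{(\Pi v)_i}{v_i}\Big),
$$

where $\mu$ ranges over probability vectors and $v$ over positive vectors. Hence (1) is a convex program. The function $I$ is convex and lower semicontinuous, with values in $[0,\bar\pi]$. The minimax theorem therefore gives

$$
\nu_p=\max\Big\{\frac pn\sum_i\mu_i\operatorname{tr}A_i-I(\mu)\ :\ \sum_i\mu_iB_i=0\Big\}, \tag{17}
$$

with $\max\emptyset=-\infty$. The critical rate is thus determined by those occupation frequencies of the modes for which the input matrices cancel.

Formula (17) shows that $\nu_p\le\frac pn\max_i\operatorname{tr}A_i$ for every $\Pi$. It also shows that multiplying $\Pi$ by a factor greater than one cannot increase $\nu_p$.

**Example 5.7.** Let $N=2$, $\pi_{12}=\pi_{21}=q>0$, and

$$
A_1=\begin{bmatrix}0&1\\5&1\end{bmatrix},\qquad A_2=\begin{bmatrix}2&-3\\0&-1\end{bmatrix},\qquad B_1=-B_2=\begin{bmatrix}0\\1\end{bmatrix}.
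$$

Both assumptions hold. The only feasible vector in (17) is $\mu=(1/2,1/2)$, and it has $I(\mu)=0$. Hence $\nu_2=1$ for every $q$. Under Poisson observations, the system is mean square stabilizable exactly when the intensity satisfies $\nu>1$. Under periodic attempts that fail with probability $1/2$, it is stabilizable exactly when $h<\log2$.

Compare this with gains $K_\gamma$ that stay constant between consecutive Poisson observations. Put $k_\gamma=\operatorname{tr}B_1K_\gamma$. The growth exponent of $E[w(t)^2]$ is convex in $(k_1,k_2)$, by the formula of [19] applied to the pair of the true and last observed modes. It is also invariant under $(k_1,k_2)\mapsto(-k_2,-k_1)$. To minimize it, we may therefore take $k_2=-k_1=k$.

Agreement between the true and last observed modes is lost at rate $q$ and regained at rate $q+\nu$. The least exponent is thus

$$
\min_k\ \alpha\begin{bmatrix}1-k-q&q\\q+\nu&1+k-q-\nu\end{bmatrix}=1-\tfrac12\big(\sqrt{q+\nu}-\sqrt q\big)^2 .
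$$

By (7), constant gains require $\nu>2+2\sqrt{2q}$. For $q=50$ this is $\nu>22$, while schedules need only $\nu>1$. The ratio of the two requirements is unbounded in $q$.

### A. Discrete-time Systems with a Small Step

We finally return to the discrete-time setting of [4]. Let $d$ be a positive integer, put $\Delta=h/d$, and consider

$$
\Sigma^\Delta:\quad x(k+1)=(I+\Delta A_{r(k\Delta)})x(k)+\Delta B_{r(k\Delta)}u(k).
$$

The mode is observed at those steps $k=jd$ for which $s(j)\in\Lambda$. These observations are induced by the Markov chain $(s(\lfloor k/d\rfloor),\,k\bmod d)$. Let $\mathcal T^\Delta$ be the family obtained from all initial states of this chain.

The controller of [4] uses a gain $K_{\gamma,j}$. Here $\gamma$ is the last observed mode, and $j-1$ is the number of steps since that observation, reduced modulo a chosen period.

**Theorem 5.8.**

1. Assume (A1), (A2), and $\rho(Q_0)e^{h\nu_2}<1$. Then there is $\kappa$ such that, for all large $d$, some gains $K_{\gamma,j}$ of norm at most $\kappa$ stabilize $(\Sigma^\Delta,\mathcal T^\Delta)$ in mean square.
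2. Assume $\rho(Q_0)e^{h\nu_2}>1$. Then, for every $\kappa$ and all sufficiently large $d$, no gains $K_{\gamma,j}$ of norm at most $\kappa$ do so, whatever their period.

*Proof.* Let $\Phi^\Delta(t)$ be the closed-loop transition matrix of $\Sigma^\Delta$ over $t/\Delta$ steps.

For the first claim, enlarge $\mathcal T_{s,\Lambda}$ by including its time shifts by less than $h$. Such a shift changes $Z(t)$ by at most one, so the observation rate is unchanged. Proposition 5.3 provides a schedule and a multiple $H$ of $h$ such that $E\|\Phi(H)\|^2\le1/4$ for all initial data and all processes in the enlarged family.

Put $K_{\gamma,j}=K_\gamma((j-1)\Delta)$ for $j\in[T/\Delta]$. The discrete closed loop is then the Euler scheme of the continuous one. The coefficient of the latter is bounded and piecewise constant, and its number of discontinuities in $[0,H]$ is at most $J(H)$ plus a constant. A step has error $O(\Delta)$ if it contains a discontinuity and $O(\Delta^2)$ otherwise. Hence

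$$
\|\Phi^\Delta(H)-\Phi(H)\|\le c\,\Delta(1+J(H))
$$

with a constant $c$. For large $d$, it follows from (3) that $E\|\Phi^\Delta(H)\|^2\le1/2$ for all initial data. The Markov property at multiples of $H$ gives exponential mean square stability.

For the second claim, hold each discrete gain constant over its step. This defines an admissible gain of norm at most $\kappa$. Let $w$ be given by (7) for this gain. For bounded $F$ and small $\Delta$, we have $\log\det(I+\Delta F)=\Delta\operatorname{tr}F+O(\Delta^2)$. At most $J(t)$ steps contain a jump of $r$. Therefore

$$
\|\Phi^\Delta(t)\|^2\ge w(t)^2e^{-c\Delta(t+J(t))},
$$

where $c$ depends only on $\Sigma$ and $\kappa$.

Also $w(t)^2\le e^{c't}$, with $c'$ depending only on $\Sigma$ and $\kappa$. By (3), the constant $b=c'+2\bar\pi$ satisfies $E[w(t)^2\mathbb 1(J(t)>bt)]\le1$. Now let $t=jh$. We have $\max_{s(0)}\mathcal P(Z(t)=0)\ge\rho(Q_0)^j$, so (9) yields

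$$
\max_{s(0)}E\|\Phi^\Delta(jh)\|^2\ge e^{-c\Delta(1+b)jh}\Big(\theta\big(\rho(Q_0)e^{h\nu_2}\big)^j-1\Big).
$$

The right side diverges as $j\to\infty$ once $\Delta$ is small enough. How small it must be does not depend on the gains or on their period. ∎

## VI. Conclusion

We studied memoryless linear state feedback for continuous-time Markov jump linear systems whose irreducible Markov state is observed at times independent of it. For systems with pairwise distinct input matrices that satisfy (A2), we found the optimal growth exponent of every moment under bounded gains, and hence the exact critical observation rate. Gains scheduled on the last accepted observation and a cyclic clock approach the optimum. The proof shows that the only quantity such a controller cannot regulate without observations is volume. For systems outside these assumptions the formula remains a lower bound, and their exact exponent is left open.
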